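# On the Price of Adaptation for Weak Regret in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weak regret in stochastic $K$-armed dueling bandits with a Condorcet winner. Saad, Carpentier, Kocák and Verzelen left open whether one algorithm can fully adapt to the matrix of gaps. We answer this question by comparing the learner with an oracle that knows the whole matrix up to the names of the arms. The answer depends on a number $\lambda$, which measures how much an arm that nearly ties with the winner can differ from it against other arms. First, we give a parameter-free algorithm whose weak regret is within a factor $O(\lambda^3\log K)$ of the oracle's, up to an additive term involving only the smallest gap. Second, we prove that this factor is optimal for $2\le\lambda\le K^{1/100}$. The classical preference models have $\lambda\le2$. For them, an explicit formula gives the optimal regret of each instance up to $\log K$, and this regret can be of order $\sqrt K$ up to logarithms. Third, without a bound on $\lambda$, the best factor is $\Theta(K)$, even under strong stochastic transitivity.

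## 1 Introduction

In a dueling bandit problem, a learner repeatedly shows two of $K$ items, called arms, and observes a noisy preference between them. A Condorcet winner is an arm that is preferred to each of the others more than half of the time. Weak regret [18] charges each round according to the better of the two arms shown. It suits applications in which one satisfactory option is enough.

A learner that holds the winner can explore for free, so weak regret can stay bounded over an infinite horizon [3]. Its worst-case order is $K/\Delta_*$, where $\Delta_*$ is the winner's smallest margin [14]. The same work shows that other entries of the preference matrix can make the problem much easier. It gives two algorithms for two regimes, and ends with the challenge of adapting fully to the instance.

In this paper, we determine how much adaptation is possible. The difficulty is that the learner does not observe what its duels cost. Exploring against a nearly optimal arm is cheap, but a mediocre arm can look nearly optimal for a long time. The duels that would expose it quickly are the ones that would be wasteful if it were nearly optimal.

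## 2 Problem setting

There are $K\ge2$ arms and a skew-symmetric gap matrix $\boldsymbol\Delta=(\Delta_{i,j})$. A duel of $i$ against $j$ returns a fresh outcome $Y\in\{-1,1\}$ with $\mathbb P(Y=1)=1/2+\Delta_{i,j}$. Self-duels are allowed.

**Assumption 2.1.** *There is an arm $k^*$ such that $\Delta_{k^*,i}>0$ for all $i\ne k^*$.*

Write $\Delta_i=\Delta_{k^*,i}$ and $\Delta_*=\min_{i\ne k^*}\Delta_i$. An algorithm $\mathcal A$ that plays $(I_t,J_t)$ in round $t$ has total weak regret
$$R(\mathcal A,\boldsymbol\Delta)=\mathbb E\sum_{t\ge1}\min\{\Delta_{I_t},\Delta_{J_t}\}.$$

**The benchmark.** For a permutation $\sigma$, let $\Delta^\sigma_{i,j}=\Delta_{\sigma i,\sigma j}$. The *oracle regret* of a matrix and the *price of adaptation* of a class $\mathcal C$ are
$$R^*(\boldsymbol\Delta)=\inf_{\mathcal A}\max_\sigma R(\mathcal A,\boldsymbol\Delta^\sigma),\qquad
\rho(\mathcal C)=\inf_{\mathcal A}\sup_{\boldsymbol\Delta\in\mathcal C}\frac{R(\mathcal A,\boldsymbol\Delta)}{R^*(\boldsymbol\Delta)+1/\Delta_*}.$$
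The algorithm in the definition of $R^*$ may be designed for $\boldsymbol\Delta$. The allowance $1/\Delta_*$ removes degenerate cases such as $K=2$, where $R^*=0$.

**The triangle constant.** Let $\lambda=\lambda(\boldsymbol\Delta)$ be the smallest number such that
$$|\Delta_{i,j}-\Delta_j|\le\lambda\Delta_i\qquad\text{for all }i,j.\tag{1}$$
It is finite and at least $1$ for every matrix, so (1) is not an additional assumption.

Recall two standard conditions [18]. Strong stochastic transitivity (SST) asks for an order with $\Delta_{i,j}\ge0$ for $i\succ j$, and $\Delta_{i,l}\ge\max\{\Delta_{i,j},\Delta_{j,l}\}$ for $i\succ j\succ l$. The stochastic triangle inequality (STI) adds $\Delta_{i,l}\le\Delta_{i,j}+\Delta_{j,l}$. Both hold in the Bradley–Terry, Thurstone and linear utility models. Together they imply $\lambda\le2$: the difference $\Delta_j-\Delta_{i,j}$ lies in $[0,\Delta_i]$ if $i\succ j$, and in $[0,2\Delta_i]$ otherwise. A bounded $\lambda$ also allows cycles. For example, the lower-bound class of [14] has $\lambda\le2$.

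**The complexity.** With $n(x)=|\{i:\Delta_i\le x\}|$, define
$$H(\boldsymbol\Delta)=\int_0^\infty\frac1{n(x)}\sum_{j\ne k^*}\frac{dx}{(\Delta_j\vee\lambda^2x)^2}.\tag{2}$$
Since $n(x)\ge1$, we have $H\le2\lambda^{-2}\sum_{j\ne k^*}1/\Delta_j$.

All classes below consist of matrices that satisfy Assumption 2.1 and have entries in $[-1/4,1/4]$. We write $\mathcal C_{\rm all}$ for all such matrices and $\mathcal C_\lambda$ for those with triangle constant at most $\lambda$. The classes $\mathcal C_{\rm SST}$ and $\mathcal C_{\rm SST+STI}$ are defined likewise. The letters $c,C$ denote positive numerical constants that may change between occurrences.

## 3 Literature review and our contributions

### 3.1 Related work

Horizon-free bounds on weak regret were obtained in [3, 12]. The closest work is that of Saad et al. [14]. Their algorithm WR-TINF satisfies
$$R\le C\sqrt{\frac K{\Delta_*}}\sqrt{\sum_{j\ne k^*}\frac1{\Delta_j}}\le\frac{CK}{\Delta_*}.\tag{3}$$
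Their algorithm WR-EXP3-IX has regret $\widetilde O\big(\sum_{j\ne k^*}K\Delta_j/(\max_i\Delta_{i,j})^2\big)$. Their lower bound is a worst-case statement over matrices with equal winner gaps.

More recently, Wang and Ding [17] combined identification with a binary weak regret linear in $K$. Saad, Thuot and Verzelen [15] used the full matrix to bound the sample complexity of identification. To our knowledge, no earlier work compares weak regret with the optimum of each instance.

Weak regret is related to bandits with decoupled exploration and exploitation [2, 13]. There, what is learned about an arm does not depend on the arm being exploited. In a duel it does, and this is the source of our dependence on $\lambda$.

Benchmarks over relabellings are used in best-arm identification [4, 16], and [4] also allows an additive two-arm term. Katz-Samuels and Jamieson [10] showed that the number of good arms divides the cost of finding one. The factor $1/n(x)$ in (2) has this origin, and our first lower bound adapts the exchange arguments of [10, 16]. Logarithmic overheads for an unknown proportion of good arms appear in [7, 10].

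Our algorithm borrows from sequential halving [9, 19], Sparring [1], regret matching [5] and Tsallis-INF [20].

### 3.2 Main contributions

We address two questions.

(i) What is the best weak regret achievable on a given matrix?

(ii) How close can a single algorithm come to it on all matrices?

For the first question, we prove that every matrix in $\mathcal C_{\rm all}$ satisfies
$$c\Big(H-\frac6{\lambda^2\Delta_*}\Big)\ \le\ R^*\ \le\ R(\text{WR-SIFT})\ \le\ C\lambda^3H\log K,$$
where WR-SIFT is a new algorithm that knows only $K$. For bounded $\lambda$, this determines $R^*+1/\Delta_*$ up to a factor $\log K$.

For the second question, we determine the price of adaptation up to numerical constants, for all large $K$.

| Class | Price of adaptation |
|---|---|
| SST and STI | $\Theta(\log K)$ |
| $\mathcal C_\lambda$, for $2\le\lambda\le K^{1/100}$ | $\Theta(\lambda^3\log K)$ |
| SST alone, or all matrices | $\Theta(K)$ |

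WR-SIFT attains the first two rows simultaneously for all $\lambda$.

As an example, take $\Delta_j=\frac14\sqrt{(j-1)/K}$ and $\Delta_{i,j}=\Delta_j-\Delta_i$. The first bound in (3) is of order $K^{5/4}$, and even $\sum_{j\ne k^*}1/\Delta_j$ is of order $K$. Here $\lambda=1$ and $n(x)\asymp1+Kx^2$ on $[0,1/4]$, so $H\asymp\sqrt K\log K$. WR-SIFT therefore has weak regret $O(\sqrt K\log^2K)$, and no algorithm achieves $o(\sqrt K\log K)$ on all relabellings.

## 4 Upper Bound

WR-SIFT works in epochs of doubling length and carries one arm, the *incumbent*, from each epoch to the next.

An epoch begins by *sifting*. A random list of arms is halved repeatedly, using only duels against the incumbent. From each pair we keep the arm whose score is closest to zero. Nearly optimal arms almost tie with a good incumbent, so this rule protects them. Keeping the higher score would let them be crowded out by arms that beat the incumbent but are otherwise poor.

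The epoch continues by *sparring*. Each list runs its own bandit learner against a common opponent. This opponent is the incumbent until some list builds up a lead, and is then a mixture of the leading lists. By skew-symmetry, no list can stay far ahead. Hence the opponent is good as soon as one short list contains a good arm.

**Algorithm 1: WR-SIFT.** Set $L=\lceil2\log_2K\rceil$ and $a=1$. For epochs $s=0,1,2,\dots$, set $b=2^s$, $B=2^{25}b$ and $h=\min\{s,L\}$, and perform the following steps.

1. *Sifting.* Let $A_h$ be a list of $2^h$ independent uniform arms. For $r=h,\dots,1$:
   - Duel each entry of $A_r$ against $a$ exactly $m_r=b/2^r$ times, and sum its outcomes.
   - Split $A_r$ into consecutive pairs. Form $A_{r-1}$ by keeping from each pair the entry whose sum is smaller in absolute value. Break ties by a fair coin.
2. Let $\mathcal L$ be the family of lists $A_0,\dots,A_h$, $(1,\dots,K)$ and $(a)$. Give each $A\in\mathcal L$ a score $S_A=0$ and a fresh copy of Tsallis-INF on its entries.
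3. *Sparring.* For $t=1,\dots,B$:
   - Let $p_{A,t}$ be the distribution on arms proposed by the learner of $A$, and let $w_A=(S_A-\sqrt{B|A|})_+/|A|$.
   - Let $p_t=\sum_Aw_Ap_{A,t}/\sum_Aw_A$. If all weights vanish, let $p_t$ be the point mass at $a$.
   - For each $A$, duel a draw from $p_{A,t}$ against an independent draw from $p_t$. Replace the outcome $Y$ by $0$ if the two arms coincide. Add $Y$ to $S_A$ and give the learner the loss $(1-Y)/2$.
4. Draw the next incumbent $a$ from $\bar p=B^{-1}\sum_tp_t$.

**Theorem 4.1.** *Under Assumption 2.1 alone,*
$$R(\text{WR-SIFT},\boldsymbol\Delta)\le C\log(K)\,\min\{\lambda^3H,\ K/\Delta_*\}.$$

The proof is in Appendices A and B.

## 5 Lower Bounds

Our first lower bound holds for each individual matrix.

**Theorem 5.1.** *Every $\boldsymbol\Delta\in\mathcal C_{\rm all}$ satisfies $R^*\ge c\,\big(H-6/(\lambda^2\Delta_*)\big)$. If at least two suboptimal arms have gap at most $2\Delta_*$, then $R^*\ge cH$.*

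**Corollary 5.2.** *Every $\boldsymbol\Delta\in\mathcal C_{\rm all}$ satisfies*
$$R(\text{WR-SIFT},\boldsymbol\Delta)\le C\lambda^3\log(K)\Big(R^*(\boldsymbol\Delta)+\frac1{\lambda^2\Delta_*}\Big).$$

This factor cannot be improved, even by an algorithm that knows $\lambda$.

**Theorem 5.3.** *For all sufficiently large $K$ and all $2\le\lambda\le K^{1/100}$,*
$$c\lambda^3\log K\le\rho(\mathcal C_\lambda)\le C\lambda^3\log K.$$
*Moreover, $c\log K\le\rho(\mathcal C_{\rm SST+STI})\le C\log K$.*

To see where the cube comes from, suppose that some *decoys* of gap $\delta$ appear to beat everything. They might be nearly optimal, so a competitive learner must include one in almost every duel. It then pays $\delta$ per duel for a signal of size $\delta$, or $1/\delta$ per arm tested. The oracle instead finds a *hidden* arm of gap $\delta/\lambda$, against which the signal has size $\lambda\delta$. It pays $1/(\lambda^3\delta)$ per arm tested. The factor $\log K$ comes from not knowing how many good arms there are.

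Finally, transitivity cannot replace the triangle condition.

**Theorem 5.4.** *For $K\ge16$, we have $cK\le\rho(\mathcal C_{\rm SST})\le\rho(\mathcal C_{\rm all})\le CK$.*

The proofs are in Appendices C, D and E.

## 6 Conclusion and limitations

One algorithm adapts to every instance at a price $\lambda^3\log K$, and this price is unavoidable. Adaptation is thus nearly free in the classical models. Under the Condorcet assumption alone, or under SST alone, every algorithm has regret of order at least $K/\Delta_*$ on some matrix whose oracle regret is $O(1/\Delta_*)$.

We have not determined the price for $K^{1/100}<\lambda<\sqrt K$, nor $R^*$ itself up to a constant. For very large $\lambda$, the guarantee of WR-EXP3-IX can be better than ours. Our numerical constants are large and have not been optimized.

# Appendix

## A Preliminary results for Algorithm 1

Fix an epoch and condition on its incumbent $a$. For distributions $p,p'$ on arms, write $\Delta(p)=\sum_jp_j\Delta_j$ and $\Delta(p,p')=\sum_{i,j}p_ip'_j\Delta_{i,j}$. We identify an arm with its point mass.

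### A.1 Sifting

For $x>0$, let
$$G_x=\Big\{g:\Delta_g\le\frac x{16\lambda}\Big\},\qquad V(x)=\frac1{|G_x|}\sum_{j=1}^K\frac1{(x\vee\Delta_j/\lambda)^2}.$$
The terms with $j\in G_x$ show that $V(x)\ge x^{-2}$.

**Lemma A.1.** *Let $x>0$ with $\Delta_a\le x\le4$. Some list $A\in\mathcal L$ with $|A|\le2^{11}bx^2$ meets $G_x$, except with probability at most*
$$\psi_b(x):=2e^{-cb/V(x)}+e^{-K/4}\,\mathbb 1\{bx^2<K\}.$$

*Proof.* If $bx^2\ge K$, the full list works. If $bx^2<1$, then $b<V(x)$ and the bound is trivial for $c\le\log2$. Otherwise, set $r_0=\min\{h,\lfloor\log_2(2^{11}bx^2)\rfloor\}$. We show that $A_{r_0}$ works. Note that $m_r<2^{-11}x^{-2}$ for $r_0<r\le h$.

The entries of $A_r$ come from disjoint subtrees, so they are independent with a common law $\nu_r$. Let $v_r(j)$ be the probability that arm $j$ is kept when paired at level $r$ with a draw from $\nu_r$. Then
$$\nu_{r-1}(j)=2\nu_r(j)v_r(j),\qquad\sum_j\nu_r(j)v_r(j)=\tfrac12.$$
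Let $v_r^0$ be the same probability for a fictitious arm whose outcomes are fair signs.

**Comparison with the fictitious arm.** Let $S$ be a sum of $m$ independent signs of mean $\theta\in(-1,1)$. The likelihood ratio of $|S|$ with respect to fair signs is $(1-\theta^2)^{m/2}\cosh(|S|\operatorname{artanh}\theta)$, which is nondecreasing in $|S|$. Thus fair signs make $|S|$ stochastically smallest, and the case $|\theta|=1$ is immediate. It follows that $v_r(j)\le v_r^0$ for every $j$, and hence $v_r^0\ge1/2$.

For $g\in G_x$, (1) gives $|\Delta_{g,a}|\le2x$. The $m_r$ outcomes of $g$ have divergence at most $4m_r\Delta_{g,a}^2$ from fair signs. Pinsker's inequality gives
$$v_r(g)\ge v_r^0-3x\sqrt{m_r}\ge v_r^0\,(1-6x\sqrt{m_r}).$$
Moreover, $\sum_{r>r_0}6x\sqrt{m_r}\le6\cdot2^{-11/2}/(1-2^{-1/2})\le1/2$. Define $z_h=2^h/K$ and $z_{r-1}=v_r^0z_r$. By induction, for $r\ge r_0$,
$$2^r\nu_r(j)\le z_r\ \text{ for all }j,\qquad2^r\nu_r(g)\ge z_r/2\ \text{ for }g\in G_x.\tag{4}$$

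**Lower bound on $z_{r_0}$.** If arm $j$ eliminates the fictitious arm, then either the absolute sum of $j$ is at most $m_r|\Delta_{j,a}|$, or that of the fictitious arm is at least this value. By Hoeffding's inequality, this has probability at most $3\exp(-m_r\Delta_{j,a}^2/2)$. With (4), we obtain
$$\frac1{z_{r-1}}-\frac1{z_r}=\frac{1-v_r^0}{v_r^0z_r}\le\frac6b\sum_jm_re^{-m_r\Delta_{j,a}^2/2}.$$
The $m_r$ with $r>r_0$ are distinct powers of two below $x^{-2}$. Therefore
$$\sum_{r>r_0}m_re^{-m_r\Delta_{j,a}^2/2}\le C\,(x\vee|\Delta_{j,a}|)^{-2}.$$
By (1), $|\Delta_{j,a}|\ge\Delta_j-\lambda x$. Distinguishing whether $\Delta_j\ge2\lambda x$, we get $x\vee|\Delta_{j,a}|\ge\frac12(x\vee\Delta_j/\lambda)$. Summing over $r$ yields
$$\frac1{z_{r_0}}\le\frac K{2^h}+\frac{C|G_x|V(x)}b.$$
We have $K/2^h\le K/b+1/K$. We also have $K\le16|G_x|V(x)$, because $x\le4$. Hence $1/(|G_x|z_{r_0})\le CV(x)/b+1/K$.

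By independence and (4), the list $A_{r_0}$ misses $G_x$ with probability at most
$$\exp(-|G_x|z_{r_0}/2)\le\exp\Big(-\frac14\min\Big\{\frac b{CV(x)},K\Big\}\Big).\qquad\square$$

### A.2 Sparring

We use Tsallis-INF with exponent $1/2$, importance-weighted estimates and learning rate $2/\sqrt t$. With $m$ actions and losses in $[0,1]$ chosen by an adaptive adversary, its expected loss over $B$ steps exceeds that of any fixed action by at most $4\sqrt{mB}+1$ [20, Theorem 1].

**Lemma A.2.** *Conditionally on $a$ and $\mathcal L$, the following hold.*

*(i) For every $A\in\mathcal L$ and $g\in A$, $\ \mathbb E\Delta(\bar p)\le\lambda\Delta_g+7\sqrt{|A|/B}$.*

*(ii) If $a=k^*$, then $\mathbb E\Delta(\bar p)\le2B^{-1/2}\min\{1,1/(B\Delta_*^2)\}$.*

*Proof.* Let $\Phi_t=\sum_A(S_A-\sqrt{B|A|})_+^2/|A|$, evaluated after step $t$. Note that $\sum_A1/|A|\le4$ and $(u+y)_+^2\le u_+^2+2u_+y+y^2$. Skew-symmetry gives
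$$\sum_Aw_A\Delta(p_{A,t},p_t)=\Big(\sum_Aw_A\Big)\Delta(p_t,p_t)=0.$$
So the conditional mean increment of $\Phi$ is at most $4$. Thus $\mathbb E\Phi_B\le4B$, and by Jensen's inequality the final scores satisfy $\mathbb ES_A\le3\sqrt{B|A|}$.

The guarantee of Tsallis-INF gives $2B\,\mathbb E\Delta(g,\bar p)\le\mathbb ES_A+10\sqrt{B|A|}$. By (1), $\Delta(\bar p)\le\Delta(g,\bar p)+\lambda\Delta_g$. This proves (i).

For (ii), let $\tau$ be the first step with $\Phi_\tau>0$. Up to and including this step, the opponent is $k^*$. Each increment of $S_A$ is then zero or a sign of mean at most $-2\Delta_*$. By Hoeffding's lemma, $\exp(4\Delta_*S_A)$ stopped at $\tau$ is a supermartingale. Using $e^{-z}\le z^{-2}$,
$$\mathbb P(\tau\le B)\le\sum_Ae^{-4\Delta_*\sqrt{B|A|}}\le\frac1{B\Delta_*^2}.$$
If $\tau>B$, the list $(a)$ has final score zero. Otherwise $\Phi_\tau\le4$. Given the history up to $\tau$, the mean of $\Phi_B$ is then at most $4B$, so the mean final score of $(a)$ is at most $3\sqrt B$. The unconditional mean of that score is $2B\,\mathbb E\Delta(\bar p)$, which proves (ii). $\square$

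## B Proof of Theorem 4.1

Let $a_s$ be the incumbent of epoch $s$, and let $d_s=\mathbb E\Delta_{a_s}$. Sifting uses at most $Lb$ duels, all containing $a_s$. Sparring step $t$ uses at most $L+3$ duels, each containing a draw from $p_t$. Therefore
$$R\le\sum_s\big(L2^sd_s+(L+3)2^{25+s}d_{s+1}\big)\le C\log(K)\sum_s2^sd_s.\tag{5}$$

Let $X=\mathbb E[\Delta(\bar p)\mid a_s,\mathcal L]\le1/2$. On the event of Lemma A.1, Lemma A.2(i) gives $X\le x/16+7x/128\le x/8$. If $a_s\ne k^*$, then $\Delta_{a_s}\ge\Delta_*$, and so
$$\mathbb E[X\mid a_s]=\frac18\int_0^4\mathbb P(X>x/8\mid a_s)\,dx\le\frac{\Delta_{a_s}}8+\int_{\Delta_*}^4\psi_b(x)\,dx.$$
Together with Lemma A.2(ii), this gives
$$d_{s+1}\le\frac{d_s}8+\int_{\Delta_*}^4\psi_{2^s}(x)\,dx+2^{-s/2}\min\Big\{1,\frac1{2^s\Delta_*^2}\Big\}.$$
Multiply by $2^{s+1}$ and sum over $s$. In each partial sum, the first term on the right is absorbed by the left side. The last term contributes at most $C/\Delta_*$. For the middle term,
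$$\sum_s2^s\psi_{2^s}(x)\le CV(x)+2Ke^{-K/4}x^{-2}\le CV(x).$$
Since $\int_{\Delta_*}^\infty V\ge1/\Delta_*\ge d_0$, we obtain
$$\sum_s2^sd_s\le C\int_{\Delta_*}^\infty V(x)\,dx.$$

The bound $V(x)\le K/x^2$ shows that this integral is at most $K/\Delta_*$. For the other bound, note that for $x\ge\Delta_*$ the term $j=k^*$ in $V(x)$ equals the term of an arm with gap $\Delta_*$. Substituting $x=16\lambda y$,
$$\int_{\Delta_*}^\infty V(x)\,dx\le\int_0^\infty\frac2{n(x/(16\lambda))}\sum_{j\ne k^*}\frac{\lambda^2\,dx}{(\lambda x\vee\Delta_j)^2}\le32\lambda^3H.$$
We conclude with (5). $\square$

## C Proof of Theorem 5.1

Number the arms so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. Take any algorithm and precede it with a uniform random relabelling. This does not increase its worst regret over relabellings. It also makes the algorithm *equivariant*: applying $\sigma$ to the labels of a run on $\boldsymbol\Delta^\sigma$ gives the law of a run on $\boldsymbol\Delta$.

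Let $R$ be its regret, which we may assume finite. For a pair $u=(i,j)$, write $\Delta_u=\Delta_{i,j}$ and $\ell(u)=\Delta_i\wedge\Delta_j$. Let $u_t$ be the pair played in round $t$, and let $\ell_t=\ell(u_t)$.

**Exchanging three blocks.** Fix $x>0$, and let $k=n(x)$ and $U_m=\{(m-1)k+1,\dots,mk\}$. Fix $m\ge3$ with $mk\le K$, and put $D=\Delta_{mk}$ and $U=U_1\cup U_2\cup U_m$. Let $\Gamma$ be the group of the six permutations that exchange these three blocks, preserve the order within blocks, and fix all other arms.

For a pair $u$ meeting $U$, define
$$\bar\ell(u)=\max_{\sigma\in\Gamma}\ell(\sigma u),\qquad\omega(u)=(D+\lambda\bar\ell(u))^2.$$
Set $\omega(u)=0$ for the other pairs. Then $\omega$ is $\Gamma$-invariant, and we claim that
$$(\Delta_{\sigma u}-\Delta_u)^2\le4\omega(u)\qquad\text{for all }\sigma\in\Gamma.\tag{6}$$
This is clear if $u$ avoids $U$. If $u$ meets $U$ and both its arms have gap at most $D$, then (1) gives $|\Delta_{u'}|\le D+\lambda\ell(u')$ for all $u'$ in its orbit. In the remaining case, up to reversal, $u=(i,j)$ with $i\in U$ and $\Delta_j>D$. Then (1) gives $|\Delta_{u'}-\Delta_j|\le\lambda\ell(u')$ throughout the orbit. Both cases imply (6).

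Call $u$ *marked* if it meets $U_m$, avoids $U_1$, and satisfies $\ell(u)=\bar\ell(u)$. Every orbit meeting $U$ contains a marked pair. Indeed, if $u$ meets one of the three blocks, move that block to $U_m$. If it meets two, one of their two assignments to $U_2$ and $U_m$ maximizes the loss.

**Change of measure.** Let $\eta=1/1600$, and let $\tau$ be the first round with $\sum_{t\le\tau}\omega(u_t)\ge\eta$. It is finite almost surely on each $\boldsymbol\Delta^\sigma$, because finite regret forces infinitely many duels with the winner. Put $\omega_t=\omega(u_t)$ for $t<\tau$, and $\omega_\tau=\eta-\sum_{t<\tau}\omega_t$. Define
$$F_\sigma=\sum_{t\le\tau}\omega_t\,\mathbb 1\{\sigma u_t\text{ is marked}\}\in[0,\eta].$$
Since $\sum_\sigma F_\sigma\ge\eta$, some $\sigma$ satisfies $\mathbb E_{\boldsymbol\Delta}F_\sigma\ge\eta/6$.

The variable $F_\sigma$ is determined before the outcome of round $\tau$. By (6) and (9), the laws of the history up to that point under $\boldsymbol\Delta$ and $\boldsymbol\Delta^\sigma$ have divergence at most $22\eta$. Their total variation distance is at most $\sqrt{11\eta}\le1/12$. By equivariance,
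$$\mathbb E_{\boldsymbol\Delta}F_{\rm id}=\mathbb E_{\boldsymbol\Delta^\sigma}F_\sigma\ge\eta/12.$$
A marked pair has loss greater than $x$, so
$$\frac\eta{12}\le\mathbb E\sum_t(D+\lambda\ell_t)^2\,\mathbb 1\{u_t\text{ meets }U_m,\ \ell_t>x\}.$$

**Summation.** Divide by $(D\vee\lambda^2x)^2$, and use $\ell_t\le D$ for pairs meeting $U_m$. Then sum over $m$. Each pair meets at most two blocks, so
$$\frac\eta{12}\sum_{3\le m\le K/k}\frac1{(\Delta_{mk}\vee\lambda^2x)^2}\le4\,\mathbb E\sum_t\mathbb 1\{\ell_t>x\}\Big(1+\frac{\lambda^2\ell_t^2}{(\ell_t\vee\lambda^2x)^2}\Big).\tag{7}$$
For $\ell>0$, we have $\int_0^\infty(\ell\vee\lambda^2x)^{-2}dx=2/(\lambda^2\ell)$. Hence the right side of (7) integrates over $x$ to at most $12R$.

Grouping the indices into intervals $[mk,(m+1)k)$ gives
$$\frac1k\sum_{j\ge2}\frac1{(\Delta_j\vee\lambda^2x)^2}\le\frac3{(\Delta_*\vee\lambda^2x)^2}+\sum_{3\le m\le K/k}\frac1{(\Delta_{mk}\vee\lambda^2x)^2}.$$
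Integrating, we find $H\le6/(\lambda^2\Delta_*)+144R/\eta$. This is the first claim.

If $\Delta_3\le2\Delta_*$, integrate (7) over $x<\Delta_*/\lambda^2$ and keep only $m=3$. This gives $R\ge c/(\lambda^2\Delta_*)$, and the second claim follows. $\square$

## D Proof of Theorem 5.3

The upper bounds follow from Corollary 5.2. For the lower bounds, fix an algorithm $\mathcal A$ and set
$$\mu=\lfloor\lambda/2\rfloor,\qquad d=K^{-0.04},\qquad\zeta=K^{-0.55},\qquad T=\lfloor\eta\mu^2K\log K\rfloor,$$
where $\eta>0$ is a small numerical constant chosen below. All $o(1)$ terms are uniform in $\lambda$ as $K\to\infty$.

### D.1 The instances

Fix $\lceil K^{1/4}\rceil$ arms, called *decoys*, and call the other arms the *pool*. In the auxiliary matrix $\boldsymbol\Delta^0$, decoys have gap $d$ against pool arms, and all other pairs tie. Let $\mathbb P_0$ be the law of the first $T$ rounds under this matrix.

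The matrix $\boldsymbol\Delta^1$ is the same, except that one decoy has gap $\zeta$ against the other decoys. It satisfies SST and STI.

The remaining instances have a *scale* $k$, which is a power of $4$ in $[K^{0.01},K^{0.02}]$. There are at least $c\log K$ scales. Put
$$\delta=\delta_k=\frac1{4\mu\sqrt k},\qquad\varepsilon=\frac\delta\mu.$$
For large $K$, we have $\varepsilon\ge K^{-0.03}/4\ge4d$. Each pool arm is independently *good* with probability $\pi=k/K$, *hidden* with probability $K^{-0.95}$, and *bad* otherwise. The gaps are as follows.

| row against column | good | decoy | hidden | bad |
|---|---|---|---|---|
| good | $0$ | $\delta$ | $\varepsilon$ | $\mu\delta$ |
| decoy | $-\delta$ | $0$ | $d$ | $d$ |
| hidden | $-\varepsilon$ | $-d$ | $0$ | $(\mu-1)\delta$ |
| bad | $-\mu\delta$ | $-d$ | $-(\mu-1)\delta$ | $0$ |

As an exception, the good arm with the smallest label has gap $\zeta$ against the other good arms. It is the winner.

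Call the instance *typical* if the numbers of good and hidden arms are within a factor $2$ of $k$ and $K^{0.05}$, respectively. This has probability $1-o(1)$.

The rows of good, decoy, hidden and bad arms differ from the winner's row by at most $\zeta$, $2\mu\delta$, $2\delta$ and $2\mu\delta$, respectively. Their gaps to the winner are $\zeta$, $\delta$, $\delta/\mu$ and $\mu\delta$. Thus typical instances have triangle constant at most $2\mu\le\lambda$. When $\mu=1$, hidden and bad arms behave identically, and the table satisfies SST and STI.

It therefore suffices to show that $R(\mathcal A,\cdot)/(R^*+1/\Delta_*)\ge c\mu^3\log K$ on $\boldsymbol\Delta^1$ or on some typical instance. This follows from the next two lemmas, since $\delta T/(K\varepsilon)\ge c\mu^3\log K$.

### D.2 The learner

**Lemma D.1.** *If $R(\mathcal A,\boldsymbol\Delta^1)\le\mu^3\log(K)\,(R^*(\boldsymbol\Delta^1)+1/\zeta)$, then $\mathcal A$ has regret at least $\delta_kT/4$ on some typical instance of some scale $k$.*

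*Proof.* **Few duels take place within the pool.** From (2),
$$H(\boldsymbol\Delta^1)\le C\big(K^{1/4}/\zeta+K\zeta/d^2+K^{3/4}/d\big)\le CK^{0.8}.$$
Theorem 4.1 and the hypothesis give $R(\mathcal A,\boldsymbol\Delta^1)\le CK^{0.83}\log^2K$. Each duel within the pool costs $d$. By Markov's inequality, there are at most $K^{0.9}$ such duels with probability $1-o(1)$. The same holds under $\mathbb P_0$, because the divergence over $T$ rounds is at most $CT\zeta^2=o(1)$.

**Some scale is neglected.** For a pool arm $i$, let $Z_i$ be the running sum of $Y+2d$ over its duels against decoys, where $Y$ is the outcome for $i$. Under $\mathbb P_0$, this is a martingale. Doob's inequality gives $\sum_i\mathbb E_0\max_{t\le T}Z_i^2\le4T$.

Say that $i$ is *flagged* at scale $k$ from the first time that $Z_i\ge1/\delta_k$. Let $N_k$ be the number of arms flagged by time $T$. The values $\delta_k^{-2}$ form a geometric sequence of ratio $4$, so
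$$\sum_k\delta_k^{-2}\,\mathbb E_0N_k\le\frac43\sum_i\mathbb E_0\max_{t\le T}Z_i^2\le6T.$$
Hence some scale satisfies $\mathbb E_0N_k\le CT\delta_k^2/\log K\le C\eta K/k$. Fix this scale. Then $\mathbb P_0(N_k>\sqrt\eta\,K/k)\le C\sqrt\eta$.

**An intermediate model.** Under $\widetilde{\mathbb P}$, types are drawn as in Section D.1. Outcomes follow $\boldsymbol\Delta^0$, except that a good arm has gap $\delta$ against decoys as long as it is unflagged.

Let $L_i$ be the running product, over the duels of $i$ against decoys that begin while $i$ is unflagged, of
$$\frac{1+2\delta Y}{1-2dY}=1+\theta(Y+2d),\qquad\theta=\frac{2(\delta+d)}{1-4d^2}\le3\delta.$$
Then $\mathbb E_0L_i=1$, and $0\le L_i\le e^{\theta(1/\delta+2)}\le e^5$ at all times. The history has density $\prod_i(1+\pi(L_i-1))$ with respect to $\mathbb P_0$. This has two consequences.

First, $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. So the laws of the history satisfy $\mathrm{KL}(\mathbb P_0,\widetilde{\mathbb P})\le e^{10}K\pi^2=o(1)$. The two probability bounds above therefore hold under $\widetilde{\mathbb P}$, up to $o(1)$.

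Second, at every time, the posterior probability that arm $i$ is good is $\pi L_i/(1-\pi+\pi L_i)\le C\pi$. The posterior probability that it is hidden is at most $2K^{-0.95}$. Therefore, under $\widetilde{\mathbb P}$:

- one of the first $\sqrt\eta\,K/k$ flagged arms is good with probability at most $C\sqrt\eta$;
- one of the first $K^{0.9}$ duels within the pool involves a good or hidden arm with probability at most $CK^{-0.05}$;
- the expected number of duels involving a good or hidden arm is at most $CK^{-0.95}T$.

**Conclusion.** For a small enough $\eta$, the following four properties hold together with $\widetilde{\mathbb P}$-probability at least $1/2$:

1. The instance is typical.
2. No good arm is flagged.
3. No duel within the pool involves a good or hidden arm.
4. At least $T/2$ duels involve only decoys and bad arms.

By properties 2 and 3, each outcome on this event has the same conditional probability as in the true model of Section D.1. So the event also has probability at least $1/2$ in the true model. By property 4, the total loss on it is at least $\delta T/2$. Averaging over types proves the lemma. $\square$

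### D.3 The oracle

**Lemma D.2.** *Every typical instance satisfies $R^*+1/\Delta_*\le CK\varepsilon$.*

*Proof.* We have $K\varepsilon\ge K^{0.97}/4$ and $1/\Delta_*=K^{0.55}$. Put $\gamma=\mu\delta/2=1/(8\sqrt k)$ and $N=\lceil C\varepsilon^{-2}\log K\rceil\le K^{0.07}$.

We describe a procedure that uses at most $K^3$ duels. By Hoeffding's inequality and union bounds, its constants can be chosen so that each step, given the success of the earlier ones, fails with probability at most $K^{-4}$. Failures thus contribute $O(1)$ to its expected loss.

**Step 1: find an inexpensive opponent $a$.** If $\mu=1$, take any arm. Otherwise, draw $\lceil CK^{0.95}\log K\rceil$ uniform ordered pairs, and duel each pair $\lceil Ck\log K\rceil$ times. Let $a$ be the first arm of the pair with the largest mean outcome.

With high probability, all these gaps are estimated within $\gamma/4$, and some pair is of type (hidden, bad), with gap at least $\gamma$. Pairs whose first arm is a decoy or bad have gap at most $d\le\gamma/4$. So $a$ is good or hidden. Each duel costs at most $\mu\delta$, so this step costs at most $CK^{0.96}\log^2K$.

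In both cases, if $a$ is not good, then:

- $\Delta_a=\varepsilon$, and good arms $i$ have $\Delta_{i,a}=\varepsilon$;
- all other arms have $\Delta_{i,a}\le\varepsilon/4$;
- bad arms have $\Delta_{i,a}\le\varepsilon-\gamma$.

**Step 2: find a good arm.** Draw at most $K$ uniform challengers, one after another, and duel each against $a$ at most $N$ times. Drop a challenger as soon as its running sum of $Y-2\varepsilon+\gamma$ is at most $-1/\gamma$. Accept it if it survives and its mean outcome is at least $\varepsilon$. The first accepted challenger replaces $a$ and ends the step.

Suppose that $a$ is not good. By Lemma F.1 and Hoeffding's inequality, a good challenger is accepted with probability at least $1/2$, and any other with probability at most $K^{-6}$. The step therefore succeeds with high probability, after at most $4K/k$ challengers on average.

By Lemma F.1, a bad challenger takes at most $3/\gamma^2$ duels on average. A uniform challenger thus takes at most $3/\gamma^2+CK^{-3/4}N\le Ck$ duels on average. Each duel costs at most $\varepsilon$, so the expected loss is at most $CK\varepsilon$.

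If $a$ is already good, then with high probability nobody is accepted. The loss is then at most $KN\zeta\le K^{0.52}$.

**Step 3: find the winner.** Now $a$ is good, so each duel with it costs at most $\zeta$. Duel every arm $N$ times against $a$. This identifies the good arms, since they have $|\Delta_{i,a}|\le\zeta$ while all others have $\Delta_{i,a}\le-\varepsilon$.

Duel each identified arm $\lceil C\zeta^{-2}\log K\rceil$ more times against $a$. Output an arm whose estimated gap against $a$ exceeds $\zeta/2$, or $a$ if there is none. With high probability this is the winner. This step costs at most $KN\zeta+Ck\zeta^{-1}\log K\le K^{0.6}$.

The procedure has expected loss at most $CK\varepsilon$ and error probability at most $3K^{-4}$. Lemma F.2 concludes the proof. $\square$

## E Proof of Theorem 5.4

The upper bound follows from (3), which is Theorem 4.2 of [14].

For the lower bound, take $m=\lfloor K/2\rfloor$ *bottom* arms with utilities $-l/(4K)$, for $l=1,\dots,m$. The other arms are *top* arms, with utility $0$. Let $\boldsymbol\Delta^0$ be the matrix of utility differences. Let $\varepsilon>0$ be sufficiently small as a function of $K$, and put $\gamma=\varepsilon\sqrt K$.

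For a top arm $i$ and a bottom arm $l$, define $\boldsymbol\Delta^{i,l}$ from $\boldsymbol\Delta^0$ by adding $\varepsilon$ to the gaps of $i$ against the other top arms, and adding $\gamma$ to its gap against $l$. Then $i$ is the winner and $\Delta_*=\varepsilon$.

Order the arms by decreasing utility, with $i$ first. For $\gamma\le1/(4K)$, rows are nondecreasing and columns are nonincreasing, so SST holds.

**The learner.** Let $T=\lfloor K/(500\varepsilon^2)\rfloor$. Among the first $T$ duels, let $N_i$ count those involving $i$, and let $N_{i,l}$ count those between $i$ and $l$. By (9),
$$\mathrm{KL}(\mathbb P_0,\mathbb P_{i,l})\le\tfrac{16}3\big(\varepsilon^2\,\mathbb E_0N_i+\gamma^2\,\mathbb E_0N_{i,l}\big).$$
Averaged over $(i,l)$, we have $\mathbb E_0N_i\le4T/K$ and $\mathbb E_0N_{i,l}\le6T/K^2$. So the average divergence is at most $54\varepsilon^2T/K\le1/8$.

By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{i,l}N_i$ is at most $4T/K+T/4\le T/2$. Hence, for every algorithm, some $(i,l)$ satisfies
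$$R(\mathcal A,\boldsymbol\Delta^{i,l})\ge\varepsilon T/2\ge cK/\varepsilon.\tag{8}$$

**The oracle.** It knows the utility of $l$. It first duels every pair $\lceil\varepsilon^{-1/2}\rceil$ times, and rounds the estimated gaps to multiples of $1/(4K)$. As $\varepsilon\to0$, this costs $o(1/\varepsilon)$. Except with probability $o(\varepsilon^2)$, it reveals the top arms and the label of $l$.

It then draws at most $K^2$ uniform top arms, one after another, and duels each against $l$. The variable $Y-l/(2K)-\gamma$ has mean $\gamma$ for the winner and $-\gamma$ for the other top arms. The oracle drops the current arm when the running sum of this variable is at most $-1/\gamma$. It outputs the first arm that survives $\lceil C\gamma^{-2}\log K\rceil$ duels, or an arbitrary arm if none does.

By Lemma F.1, each draw selects and accepts the winner with probability at least $1/(2K)$. By Hoeffding's inequality, it accepts another arm with probability at most $K^{-5}$. The total error probability is at most $K^{-3}+e^{-K/2}+o(\varepsilon^2)\le K^{-2}$.

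There are at most $2K$ draws on average, and each costs at most $3\varepsilon/\gamma^2=3/(K\varepsilon)$ on average. For fixed $K$, the procedure has length $O(\varepsilon^{-2})$, so a failure of the first stage contributes $o(1)$ to its expected loss.

Lemma F.2 now gives $R^*(\boldsymbol\Delta^{i,l})\le C/\varepsilon$. Comparing with (8) proves the theorem. $\square$

## F Technical results

For Bernoulli laws with parameters $p,q\in[1/4,3/4]$,
$$\mathrm{KL}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}3(p-q)^2.\tag{9}$$
We combine this with Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and with the chain rule: the divergence between two laws of a stopped history is the expected sum of the divergences of its observed duels [11, Chapters 14 and 15].

The next test is standard in the search for a biased coin; see [8].

**Lemma F.1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with values in an interval of length $2$ contained in $[-2,2]$, and let $\gamma\in(0,1]$. Let $\tau$ be the first time that their running sum is at most $-1/\gamma$. If $\mathbb E\xi_1\le-\gamma$, then $\mathbb E\tau\le3/\gamma^2$. If $\mathbb E\xi_1\ge\gamma$, then $\mathbb P(\tau<\infty)\le e^{-2}$.*

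*Proof.* In the first case, optional stopping gives $\gamma\,\mathbb E(\tau\wedge t)\le1/\gamma+2$ for every $t$. In the second case, Hoeffding's lemma [6] gives $\mathbb Ee^{-2\gamma\xi_1}\le1$. We conclude by the maximal inequality for nonnegative supermartingales. $\square$

**Lemma F.2.** *Suppose that, on every relabelling of $\boldsymbol\Delta$, a procedure stops almost surely, has expected loss at most $W$, and outputs the winner with probability at least $1-\beta\ge1/2$. Then*
$$R^*(\boldsymbol\Delta)\le4\big(W+\beta K\lceil\log(2K)/\Delta_*\rceil\big).$$

*Proof.* Run the procedure, then duel its output $a$ against the other arms in cyclic order. Restart from scratch as soon as some arm leads $a$ by $q=\lceil\log(2K)/\Delta_*\rceil$ net wins.

If $a=k^*$, these duels are free, and a restart occurs with probability at most $Ke^{-4\Delta_*q}\le1/2$. Otherwise, the winner reaches the lead $q$ after $q/(2\Delta_a)$ cycles on average, and each cycle costs at most $K\Delta_a$.

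Each attempt therefore costs at most $W+\beta Kq$ on average, and is the last one with probability at least $1/4$. $\square$
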